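\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof of the Emergence Theorem for Skills in Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models acquire skills, and combinations of skills, as their loss falls with scale. Arora and Goyal account for this with a theorem about random bipartite graphs of skills and text-pieces: wherever the model's errors lie, few skills receive much more than their share. Their proof counts error sets, which becomes delicate once text-pieces have unequal probabilities. We replace the count by Markov's inequality applied to one product. This gives: (a) A short, self-contained proof of their theorem, for general measures, for skills and for tuples of skills, under the same condition on the parameters. (b) An explicit failure probability for graphs of every size. (c) With one further step, the same conclusion under a weaker condition.
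\end{abstract}

\section{Introduction}

The loss of a language model decreases predictably with model and dataset size~\cite{hoffmann}, and many distinct abilities improve along with it~\cite{wei}. Arora and Goyal~\cite{AG} link these two facts by supposing that each piece of text calls on $k$ randomly drawn skills. Suppose the model errs on a set $Y$ of text-pieces of measure $\theta$. Their main result, Theorem~14 of~\cite{AG}, says that outside a set of skills of measure $\alpha$, every skill has at most a $\beta\theta$ fraction of its edges going to $Y$, provided that
\begin{equation}\label{eq:cond}
H(\theta)<k\theta\,D(\alpha\beta\,\|\,\alpha).
\end{equation}
Here $H$ is binary entropy and $D$ is binary KL divergence. The same holds for tuples of skills.

For uniform measures their proof is a brief union bound with Stirling's formula. The general theorem takes considerably more work, for three reasons.
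\begin{enumerate}
\item Skills have unequal probabilities. The proof in~\cite{AG} replaces each skill by a proportional number of copies.
\item Text-pieces have unequal probabilities. The proof sorts them into classes of nearly equal weight, applies Stirling's formula within each class, and optimizes over the edge densities of the classes.
\item The measure of $Y$ does not determine its size. The proof uses a second optimization to bound the number of candidates for $Y$ by about $e^{H(\theta)N}$, where $N$ is the number of text-pieces.\footnote{This count needs some restriction on the weights. If half of the pieces together have negligible weight, any subset of them can be added to $Y$. That gives $2^{N/2}$ sets of measure close to $\theta$, which exceeds $e^{H(\theta)N}$ for $\theta\le 0.1$. Our proof covers such measures too.}
\end{enumerate}

\subsection{Our contributions}

We prove the general theorem directly, with none of these steps. The argument has two elements. (i) {\em One random variable detects all error sets.} For a given set of skills we write down a product $W$ with one factor per text-piece. It has mean at most $1$, and it is exponentially large as soon as any $Y$ sends too many edges to those skills. The weights of the text-pieces enter only as exponents. (ii) {\em Sets of skills are rescaled.} The indicator of a set of measure at least $\alpha$ is scaled down to have mean exactly $\alpha$, so the weights of the skills need no separate treatment. The tools are the weighted AM--GM inequality, Markov's inequality, and a union bound over sets of skills.

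\paragraph{Paper organization:} Section~\ref{sec:prelim} fixes notation and credits earlier work. Section~\ref{sec:framework} describes the model. Section~\ref{sec:analysis} contains the entire proof. Section~\ref{sec:takeaways} lists further consequences. The appendix sharpens~\eqref{eq:cond} and shows why the standing assumptions are needed.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural and $0\log 0=0$. We write
\[
H(x)=-x\log x-(1-x)\log(1-x),\qquad
D(b\,\|\,a)=b\log\frac ba+(1-b)\log\frac{1-b}{1-a}.
\]
The hypothesis in~\cite{AG} is printed as
\[
H(\theta)+k\theta\Big(H(\beta\alpha)-\beta\alpha\log\frac1\alpha-(1-\beta\alpha)\log\frac1{1-\alpha}\Big)<0 .
\]
The bracket equals $-D(\alpha\beta\,\|\,\alpha)$, so this is exactly~\eqref{eq:cond}. We use AM--GM in the form
\begin{equation}\label{eq:amgm}
u^xv^{1-x}\le xu+(1-x)v\qquad(u,v>0,\ 0\le x\le1).
\end{equation}

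\paragraph{Skill graphs:} The model and the theorem are due to Arora and Goyal. Liao, Chang and Hong~\cite{liao} and Nayak and Varshney~\cite{nayak} use similar graphs to study a different question, in which learning is modeled as iterative decoding. We know of no proof of the theorem other than the original. Its uniform case is close to the statement that a random bipartite graph is a good sampler or extractor~\cite{zuckerman}, which is also commonly proved by a union bound over subsets (see, e.g.,~\cite{agrawal}).

\paragraph{Likelihood ratios:} Our ingredients are classical. Exponential tilting goes back to Chernoff~\cite{chernoff}, and its extension to $[0,1]$-valued variables to Hoeffding~\cite{hoeffding}. See~\cite{chen,mulzer} for its formulation through likelihood ratios. A product of the form $\prod_t(1-\theta+\theta L_t)$ is the standard likelihood ratio for detecting a signal in an unknown subset of observations~\cite{donoho,chan}. The proof sketch of Theorem~14 in~\cite{AG} already suggests choosing $Y$ at random and using Jensen's inequality. The extreme average bounded in Lemma~\ref{lem:main} is essentially an empirical conditional value at risk, for which other concentration bounds are known (e.g.,~\cite{mhammedi}). What we add is the observation that the mixture product, with the weights as exponents, yields~\eqref{eq:cond} for every measure at once.

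\section{Mathematical Framework}\label{sec:framework}

The theorem concerns only the weighted graph and the error set, so the processes that generate text and test questions in~\cite{AG} need not be described.

\begin{definition}[Degree-$k$ skill cluster]\label{def:cluster}
Fix finite sets $S$ of {\em skills} and $T$ of {\em text-pieces}, with probability measures $\mu_1$ and $\mu_2$. Discard points of measure zero, and put
\[
m=\max_{t\in T}\mu_2(t).
\]
Each $t\in T$ is joined to skills $s_{t1},\dots,s_{tk}$ drawn from $\mu_1$, all draws being independent. Each of these $k$ edges has weight $\mu_2(t)/k$. For $Y\subseteq T$ and $Z\subseteq S$, let $e(Y,Z)$ be the total weight of the edges between them, and let $e(Y,s)=e(Y,\{s\})$.
\end{definition}

The weighted degree of a skill $s$ is $e(T,s)$, and its expectation is $\mu_1(s)$. Theorem~14 of~\cite{AG} compares errors with the degree, while its uniform version, Theorem~8, compares them with the expected degree. We treat both.

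\begin{definition}[Overloaded skills]
Given $\beta$, $\theta$ and $Y\subseteq T$, let
\[
B(Y)=\{s: e(Y,s)>\beta\theta\,e(T,s)\},\qquad
B^*(Y)=\{s: e(Y,s)>\beta\theta\,\mu_1(s)\}.
\]
\end{definition}

Thus $s\notin B(Y)$ means that at most a $\beta\theta$ fraction of the edges at $s$, by weight, go to $Y$. For uniform measures, $s\notin B^*(Y)$ means that $s$ has at most $\beta\theta k|T|/|S|$ edges to $Y$.

\medskip
\noindent{\bf Note:} Appendix~B.1 of~\cite{AG} works under two standing assumptions. First, $\mu_2$ is fixed before the edges are drawn, as in Definition~\ref{def:cluster}. Second, when pieces are sorted into classes whose weights agree within a factor $1+\epsilon$, every nonempty class is much larger than $|S|$. We use only one consequence of the second assumption. The class $C$ of a heaviest piece has measure at least $|C|m/(1+\epsilon)$, so
\begin{equation}\label{eq:regime}
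m|S|\le(1+\epsilon)|S|/|C|\ll1 .
\end{equation}
For uniform $\mu_2$ this says $|S|\ll|T|$. Appendix~\ref{app:examples} shows that the theorem becomes false if either the first assumption or~\eqref{eq:regime} is dropped.

\section{Analysis of Emergence (general measure)}\label{sec:analysis}

\paragraph{Key hurdle:} The error set may depend on the graph, so all sets $Y$ of measure $\theta$ must be controlled together. With unequal weights there can be too many of them for a plain union bound. We therefore look for one random variable, defined without reference to $Y$, that every offending $Y$ forces to be large.

\begin{theorem}[Emergence of skills]\label{thm:main}
Let $0<\theta\le1$, $\alpha>0$, $\beta>1$ and $\alpha\beta<1$, and assume~\eqref{eq:cond}. There is $c=c(k,\theta,\alpha,\beta)>0$ such that in any degree-$k$ skill cluster, with probability at least $1-2^{|S|+1}e^{-c/m}$, every $Y\subseteq T$ of measure $\theta$ satisfies
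\[
\mu_1(B(Y))<\alpha\qquad\text{and}\qquad\mu_1(B^*(Y))<\alpha .
\]
\end{theorem}

Once $m|S|\le c/2$, the failure probability is at most $2e^{-c/(2m)}$, so it tends to $0$ in the regime~\eqref{eq:regime}. Theorem~\ref{thm:main} therefore gives the first assertion of Theorem~14 of~\cite{AG}, as well as Theorem~8 there.\footnote{Theorem~8 is printed with ``at least'' a $\theta$ fraction of pieces in $Y$. This is a slip, as $Y=T$ shows. Lemma~15 of~\cite{AG}, which it restates, and Theorem~14 both have exactly $\theta$.} The assertion about tuples is Corollary~\ref{cor:tuples}.

The proof rests on one lemma. For a function $f$ on skills, denote its averages over the edges leaving $t$ and leaving $Y$ by
\[
f_t=\frac1k\sum_{j=1}^kf(s_{tj}),\qquad
f_Y=\frac1{\mu_2(Y)}\sum_{t\in Y}\mu_2(t)f_t .
\]

\begin{lemma}[All error sets at once]\label{lem:main}
Let $f:S\to[0,1]$ have $\mu_1$-mean $\alpha\in(0,1)$, and let $0<\theta\le1$. If $\alpha<b<1$, then
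\[
\Pr\big[\,f_Y\ge b\text{ for some $Y$ of measure }\theta\,\big]\le
\exp\Big(-\frac{k\theta D(b\,\|\,\alpha)-H(\theta)}m\Big).
\]
If $0<b<\alpha$, the same bound holds with $f_Y\le b$ in place of $f_Y\ge b$.
\end{lemma}

\begin{proof}
Define
\[
\ell(x)=x\log\frac b\alpha+(1-x)\log\frac{1-b}{1-\alpha},\qquad
L_t=e^{k\ell(f_t)},\qquad
W=\prod_{t\in T}(1-\theta+\theta L_t)^{\mu_2(t)/m}.
\]

{\em The mean of $W$ is at most $1$.} By~\eqref{eq:amgm}, $e^{\ell(x)}\le x\frac b\alpha+(1-x)\frac{1-b}{1-\alpha}$, so $\Ex\,e^{\ell(f(s))}\le1$ for $s\sim\mu_1$. Since $\ell$ is affine, $L_t$ is a product of $k$ independent variables of this form, and $\Ex L_t\le1$. By~\eqref{eq:amgm} with $v=1$, the factor of $W$ indexed by $t$ is at most $1+\theta(L_t-1)\mu_2(t)/m$, so its mean is at most $1$. The factors are independent, and hence $\Ex W\le1$.

{\em An offending $Y$ makes $W$ large.} Let $Y$ have measure $\theta$. In each factor keep only the term $\theta L_t$ if $t\in Y$, and only the term $1-\theta$ if $t\notin Y$. Then
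\begin{equation}\label{eq:key}
m\log W\ \ge\ \sum_{t\notin Y}\mu_2(t)\log(1-\theta)+\sum_{t\in Y}\mu_2(t)\log(\theta L_t)
\ =\ k\theta\,\ell(f_Y)-H(\theta).
\end{equation}
(If $\theta=1$, the first sum is empty.) The slope of $\ell$ has the sign of $b-\alpha$, so in both cases of the lemma an offending $Y$ has $\ell(f_Y)\ge\ell(b)=D(b\,\|\,\alpha)$. Markov's inequality for $W$ now gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By continuity, \eqref{eq:cond} still holds with some $\gamma\in(1,\beta)$ in place of $\beta$. Put
\[
c=\min\big\{\,k\theta D(\alpha\gamma\,\|\,\alpha)-H(\theta),\ \ kD(\alpha\gamma/\beta\,\|\,\alpha)\,\big\}>0 .
\]
Let $Z\subseteq S$ have $\mu_1(Z)\ge\alpha$. The function $f=\alpha\mathbf 1_Z/\mu_1(Z)$ takes values in $[0,1]$, has mean $\alpha$, and satisfies
\[
f_Y=\frac{\alpha\,e(Y,Z)}{\mu_2(Y)\,\mu_1(Z)}.
\]
Apply Lemma~\ref{lem:main} to sets of measure $\theta$ with $b=\alpha\gamma$, and to the set $T$ of measure $1$ with $b=\alpha\gamma/\beta$. Take a union bound over $Z$. With probability at least $1-2^{|S|+1}e^{-c/m}$, all such $Z$ and all $Y$ of measure $\theta$ satisfy
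\[
e(Y,Z)<\gamma\theta\,\mu_1(Z)\qquad\text{and}\qquad\gamma\,\mu_1(Z)<\beta\,e(T,Z).
\]
These give $e(Y,Z)<\beta\theta\,e(T,Z)$ and $e(Y,Z)<\beta\theta\,\mu_1(Z)$. Summing over $s\in Z$ shows that the former fails for $Z=B(Y)$ and the latter for $Z=B^*(Y)$. So both sets have measure less than $\alpha$.
\end{proof}

\subsection{Emergence for $k'$-tuples}

As in~\cite{AG}, partition $T$ into blocks of size $k'$, independently of the edges. A block is called a {\em $k'$-piece}, and its measure is the sum of the measures of its members. Split its $kk'$ draws, by a fixed rule, into $k$ groups of size $k'$, and join the block to the resulting $k$ tuples. The set $S^{k'}$ of tuples carries the product measure $\mu_1^{\otimes k'}$.

\begin{corollary}[Emergence of tuples]\label{cor:tuples}
Let $\theta,\alpha,\beta,c$ be as in Theorem~\ref{thm:main}. With probability at least $1-2^{|S|^{k'}+1}e^{-c/(k'm)}$ the following holds for every set $Y$ of $k'$-pieces of measure $\theta$. The tuples that send at most a $\beta\theta$ fraction of their edge weight to $Y$ have measure more than $1-\alpha$.
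\end{corollary}

\begin{proof}
Condition on the partition. Distinct groups use disjoint draws, so the tuples are independent samples from $\mu_1^{\otimes k'}$. We thus have a degree-$k$ skill cluster with $|S|^{k'}$ skills and largest weight at most $k'm$. Apply Theorem~\ref{thm:main}.
\end{proof}

Here, as in the reduction in~\cite{AG}, tuples play the role of skills, so~\eqref{eq:regime} refers to their number. This completes the proof of Theorem~14 of~\cite{AG}.

\medskip
\noindent{\bf Note:} One may instead join a block $t$ to {\em every} ordered selection of $k'$ of its $kk'$ draws, sharing its weight equally among these edges. The corollary still holds, by Hoeffding's averaging argument for $U$-statistics~\cite{hoeffding}. Let $f_t$ again be the average of $f$ over the edges at $t$. The only step to recheck is $\Ex L_t\le1$. For an ordering $\pi$ of the $kk'$ draws, let $f_t^\pi$ be the average of $f$ over the $k$ consecutive groups. Then $f_t$ is the average of $f_t^\pi$ over $\pi$. By convexity $L_t$ is at most the average of the variables $e^{k\ell(f_t^\pi)}$, each of which has mean at most $1$.

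\section{Takeaways from the proof}\label{sec:takeaways}

\noindent{\bf 1. The text distribution enters through one number.} The bound depends on $\mu_2$ only through $1/m$, which acts as the effective number of text-pieces. No regularity of the smaller weights is needed, and $\mu_1$ is arbitrary.

\medskip
\noindent{\bf 2. Errors may be graded.} For $\theta<1$, replace $\mathbf 1_Y$ in all definitions by a function $y:T\to[0,1]$ of $\mu_2$-mean $\theta$. Inequality~\eqref{eq:key} survives, because
\[
\log(1-\theta+\theta L_t)\ge(1-y(t))\log(1-\theta)+y(t)\log(\theta L_t).
\]
So Theorem~\ref{thm:main} holds for all such $y$ simultaneously. Increasing $y$ can only enlarge $B$ and $B^*$, so the theorem also covers every error set of measure {\em at most} $\theta$.

\medskip
\noindent{\bf 3. The performance curves can be improved.} Changing the mixing weight in $W$ replaces $H(\theta)$ in~\eqref{eq:cond} by the smaller quantity $\theta\log(1/\theta)$; see Theorem~\ref{thm:sharp}. For example, when $k=8$, $\theta=0.1$ and $\alpha=0.2$, condition~\eqref{eq:cond} requires $\beta>3$, whereas the new condition allows $\beta=2.75$.

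\section{Conclusions}

The emergence theorem of Arora and Goyal follows from two facts about one product: its mean is at most $1$, and an error set that overloads many skills makes it large. General measures then cost no more than uniform ones. The modeling assumptions are unchanged. In particular, the skills within a text-piece are still drawn independently. That independence is used only to prove $\Ex L_t\le1$, so this is the inequality to establish in a model with correlated skills.

\begin{thebibliography}{99}

\bibitem{agrawal} R.~Agrawal. Samplers and extractors for unbounded functions. arXiv:1904.08391, 2019.

\bibitem{AG} S.~Arora and A.~Goyal. A theory for emergence of complex skills in language models. arXiv:2307.15936, 2023.

\bibitem{chan} H.~P. Chan and G.~Walther. Optimal detection of multi-sample aligned sparse signals. arXiv:1510.03659, 2015.

\bibitem{chen} X.~Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

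\bibitem{chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. {\em Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{donoho} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. {\em Annals of Statistics}, 32:962--994, 2004.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{hoffmann} J.~Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

\bibitem{liao} K.-Y. Liao, C.-S. Chang and Y.-W.~P. Hong. A mathematical theory for learning semantic languages by abstract learners. arXiv:2404.07009, 2024.

\bibitem{mhammedi} Z.~Mhammedi, B.~Guedj and R.~C. Williamson. PAC-Bayesian bound for the conditional value at risk. arXiv:2006.14763, 2020.

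\bibitem{mulzer} W.~Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

\bibitem{nayak} A.~K. Nayak and L.~R. Varshney. An information theory of compute-optimal size scaling, emergence, and plateaus in language models. arXiv:2410.01243, 2024.

\bibitem{wei} J.~Wei et al. Emergent abilities of large language models. {\em Transactions on Machine Learning Research}, 2022.

\bibitem{zuckerman} D.~Zuckerman. Randomness-optimal oblivious sampling. {\em Random Structures \& Algorithms}, 11:345--367, 1997.

\end{thebibliography}

\appendix
\section{Further Facts about Random Bipartite Graphs}

Nothing in this appendix is used in Section~\ref{sec:analysis}.

\subsection{A weaker condition on the parameters}

\begin{theorem}\label{thm:sharp}
For $0<\theta<1$, Theorem~\ref{thm:main} and Corollary~\ref{cor:tuples} remain true when~\eqref{eq:cond} is replaced by
\[
\log(1/\theta)<kD(\alpha\beta\,\|\,\alpha).
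\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(1,\beta)$ so that $b=\alpha\gamma$ satisfies $q:=e^{-kD(b\|\alpha)}<\theta$, and let $\rho=(\theta-q)/(1-q)\in(0,1)$. In the proof of Lemma~\ref{lem:main} use
\[
W=\prod_{t\in T}(1-\rho+\rho L_t)^{\mu_2(t)/m}.
\]
As before, $\Ex W\le1$. The function $\phi(z)=\log(1-\rho+\rho e^z)$ is convex, increasing, and at least $\log(1-\rho)$. If $\mu_2(Y)=\theta$ and $f_Y\ge b$, then $k\ell(f_Y)\ge\log(1/q)$. Jensen's inequality on $Y$ therefore gives
\[
m\log W\ge(1-\theta)\log(1-\rho)+\theta\,\phi\big(\log(1/q)\big)
=(1-\theta)\log\frac{1-\theta}{1-q}+\theta\log\frac\theta q=D(\theta\,\|\,q).
\]
So such a $Y$ exists with probability at most $e^{-D(\theta\|q)/m}$. The remaining proofs are unchanged, with $D(\theta\,\|\,q)>0$ as the first entry in the definition of $c$.
\end{proof}

\subsection{Why the standing assumptions are needed}\label{app:examples}

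In both examples $\theta,\alpha,\beta$ are fixed, and $k$ is a constant large enough for~\eqref{eq:cond} to hold.

\paragraph{Weights chosen after the edges:} Let $\theta=1/2$, $\alpha=1/4$ and $\beta=3/2$. Take two equally likely skills and let $|T|\to\infty$. After drawing the edges, spread half of $\mu_2$ evenly over the pieces that drew only the first skill, and half over those that drew only the second. With high probability both groups have size proportional to $|T|$, so $m|S|\to0$, and $e(T,s)=\mu_1(s)$ for both skills. If $Y$ is the first group, the first skill lies in $B(Y)$ and in $B^*(Y)$. It has measure $1/2>\alpha$.

\paragraph{Too many skills:} Let $\theta=1/4$, $\alpha=0.05$ and $\beta=2$. Take uniform measures with $|T|=n$ divisible by $4$ and $|S|=kn$, and fix a set $Y$ of $n/4$ pieces. A skill with exactly one edge lies in $B(Y)\cap B^*(Y)$ if that edge goes to $Y$. The expected fraction of such skills is
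\[
\frac14\Big(1-\frac1{kn}\Big)^{kn-1}\ge\frac1{4e}>0.09 .
\]
So the fraction exceeds $\alpha$ with probability at least $0.04$, for every $n$. Adding many further pieces of sufficiently small total weight, a quarter of it in $Y$, leaves these skills overloaded. Hence the conditions $m\ll\theta$ and $|S|\ll|T|$ alone cannot replace~\eqref{eq:regime}. The same example, with $n$ blocks and $|S|^{k'}=kn$, shows that in Corollary~\ref{cor:tuples} the size assumption must refer to the number of tuples.

\end{document}
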